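# Marginal Exposure Effects with Discrete Instruments in a Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sasaki (2025) identify marginal exposure responses (MERs) under strategic treatment choice on a network when the propensity scores are continuously distributed. We study when discrete instruments suffice. A rank condition on the adjacency matrix is necessary for identification on every network. For smooth MERs, it is sufficient on every forest, and on every network for generic covariates. In particular, a binary instrument nonparametrically identifies an MER that depends on own type, on the support of the propensity score, in every infinite connected network with strategic complements. On lattices and regular branching trees, this support is the closure of an open set. We also estimate MERs nonparametrically from one realization of a finite network. On connected networks of bounded degree with strategic complements, a binary instrument attains the rate $n^{-s/(2s+3)}$ for an own-type MER of smoothness $s$. We prove that this is the minimax rate with continuous instruments.

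## 1 Introduction

Marginal treatment effects are identified by differentiating a regression function in the propensity score (Heckman and Vytlacil, 2005). Lee and Salanié (2018), Hoshino and Yanagi (2023), and Wu (2025) extend this argument to several selection equations. Chen and Sasaki (2025, hereafter CS) extend it to a network on which treatments are chosen in a game of incomplete information. These results on marginal effects rest on continuous instruments. Theorem 3.2 of CS assumes continuously distributed propensity scores, which they obtain from a continuous instrument at every node. Network experiments, however, typically randomize a binary encouragement.

We show that the equilibrium can supply the missing variation. A node's propensity score responds to distant instruments, and the response shrinks with distance. Discrete instruments therefore produce arbitrarily small changes in the score. The question is whether these changes span enough directions, since the equilibrium equations also tie neighboring scores together.

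We keep the first stage of CS and obtain three results. Theorem 3.1 replaces their continuity assumption with a rank condition that is always necessary and is sufficient in the cases listed in the abstract. Theorem 3.2 shows that, when the network branches enough, discrete instruments make the scores fill open sets. Theorems 5.1 and 5.2 give a nonparametric rate from a single network, with a matching lower bound under continuous instruments. The estimation theory of CS concerns a linear specification.

Apart from CS, the closest work is Kim (2020), who combines the same kind of game with binary assignment and uses the equilibrium scores in a parametric control function. Trinh (2026) studies a parametric Roy model with spillovers. Without interference, Brinch, Mogstad, and Wiswall (2017) handle discrete instruments through functional restrictions, and Mogstad, Santos, and Torgovitsky (2018) give bounds. We obtain point identification of MERs that have no parametric form.

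Several ideas come from elsewhere. Bramoullé, Djebbari, and Fortin (2009) use distant nodes as instruments in linear models. Binary inputs are known to generate Cantor-like distributions in the random-field Ising chain (Bruinsma and Aeppli, 1983). Recovering derivatives on closed sets from limits of secants goes back to Glaeser (1958). The proof of Theorem 3.2 is a nonlinear version of the greedy construction of subsums of Kakeya (1914). The estimator and lower bound follow the pattern of Stone (1982).

Section 2 describes the model, Section 3 treats identification, Section 4 defines the estimator, and Section 5 derives its rate. Section 6 concludes. The appendix contains the proofs.

## 2 Setup

The node set $\mathcal N$ is finite or countably infinite. The adjacency matrix $A$ is symmetric with zero diagonal, and degrees satisfy $1\le n_j<\infty$. Let $W_{jl}=A_{jl}/n_j$. We observe outcomes $Y_j$, binary treatments $D_j$, and vectors $Z_j$ consisting of covariates $X_j$ and excluded instruments. All statements are conditional on $(\mathbf X,A)$.

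### 2.1 Outcome Production

The outcome is $Y_i=Y_i(T_i)$. The exposure $T_i$ is a known function of $\mathbf D_{N_i}$, where $N_i\ni i$ is a finite neighborhood. Potential outcomes are integrable.

### 2.2 Treatment Choice

Write the payoff index as $a_j=Z_j'\beta_D=x_j+z_j$, where $x_j$ is the contribution of the covariates and $z_j$ that of the excluded instruments. With $F$ the logistic distribution function, equilibrium choices satisfy

$$D_j=\mathbb 1\{V_j\le P_j\},\qquad P_j=F\big(a_j+\lambda(WP)_j\big).\tag{2.1}$$

**Assumption 2.1 (Model).** The types $V_j$ are i.i.d. uniform on $(0,1)$, and $|\lambda|<4$. The vector $\mathbf Z$ is independent of the types and potential outcomes jointly.

System (2.1) is a sup-norm contraction with modulus $\rho=|\lambda|/4$, so it has a unique solution $P(a)$ (Lee, Li, and Lin, 2014).

## 3 Identification

### 3.1 Identification from Open Sets

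Fix a node $i$ and a set $S\subseteq N_i$ of size $k\ge1$ such that, for every exposure $t$,

$$E[Y_i(t)\mid \mathbf V_{N_i}]=m_t(\mathbf V_S).$$

The function $m_t$ is the MER, and $m_{t'}-m_t$ is a marginal exposure effect. The choice $S=N_i$ imposes no restriction and gives the object in Theorem 3.2 of CS. Their Assumption 3.4(ii), maintained in their estimation theory, gives $S=\{i\}$.

Let $\mathcal K\subseteq(0,1)^k$ be the support of $P_S$. We call $m_t(p)$ identified within a class if all structures in that class with the same law of $(\mathbf Y,\mathbf D,\mathbf Z)$ agree on it. The scores $P_j=E[D_j\mid\mathbf Z]$ are identified.

For $e\in\{0,1\}^S$, define

$$O_e(p)=\{v\in(0,1)^S: v_j\le p_j\iff e_j=1\},\qquad G_{t,e}(p)=\int_{O_e(p)}m_t(v)\,dv.$$

If $T_i(d)=t$ and $d_S=e$, Assumption 2.1 gives

$$E\big[Y_i\mathbb 1\{\mathbf D_{N_i}=d\}\mid\mathbf Z\big]=G_{t,e}(P_S)\prod_{j\in N_i\setminus S}P_j^{d_j}(1-P_j)^{1-d_j}.\tag{3.1}$$

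Hence the continuous function $G_{t,e}$ is identified on $\mathcal K$. Its $k$-fold difference over a box is, up to sign, the integral of $m_t$ over that box. Shrinking the box proves the next lemma.

**Lemma 3.1 (Open Support).** *Under Assumption 2.1, a continuous MER is identified on the closure of the interior of $\mathcal K$.*

This is the argument of the papers cited in the introduction, and it covers Theorem 3.2 of CS. It also avoids their division by a signed count of configurations. That count vanishes, for example, for the exposure "one or two of three neighbors are treated."

### 3.2 General Identification with Discrete Instruments

Call $m_t$ *$r$-regular* if it is continuous and integrable on $(0,1)^k$ and each $G_{t,e}$ is $C^r$ there. It suffices that $m_t\in C^{r-1}([0,1]^k)$. When $k=1$, every continuous MER is 1-regular. With $\partial_S=\prod_{j\in S}\partial_j$, a $k$-regular MER satisfies

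$$m_t=(-1)^{k-|e|}\partial_SG_{t,e}.\tag{3.2}$$

**Assumption 3.1 (Instruments).** The support of $(z_j)$ in the product topology is $\prod_j\mathcal Z_j$. Each $\mathcal Z_j$ is either a nondegenerate closed interval (node $j$ is *continuous*) or a finite set with at least two points (node $j$ is *discrete*).

**Definition 3.1 (Rank Condition).** The rank condition holds if, for every finite set $U$ of discrete nodes,

$$\operatorname{rank}A\big[U,\ \mathcal N\setminus(U\cup S)\big]\ \ge\ |U\cap S|.\tag{3.3}$$

Brackets select rows and columns. The left side counts the independent channels through which nodes outside $U\cup S$ can move $U$.

A *branch* of a node $b$ is a component of the network with $b$ deleted that is adjacent to $b$ and disjoint from $S$. A node is a *lever* if it is continuous or has an infinite branch.

**Theorem 3.1 (Second-Stage Identification).** *Let Assumptions 2.1 and 3.1 hold, with $\lambda\ne0$.*

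*(i) If the rank condition fails, then $m_t$ is unidentified at every point of a relatively open dense subset of $\mathcal K$, even with binary outcomes and infinitely differentiable MERs.*

*(ii) If it holds, a $k$-regular MER is identified on all of $\mathcal K$ in each of the following cases.*

- *(a) The network is a forest.*
- *(b) Either $k=1$ or every node of $S$ is a lever, and $\lambda\notin\Lambda$. Here $\Lambda\subset(-4,0)$ is a countable set depending on the network and the index supports. It is empty for bipartite networks.*
- *(c) The network is finite and $x=(x_j)$ lies outside a Lebesgue null set.*

*(iii) If it holds on an arbitrary infinite network, a $(k+1)$-regular MER is identified on all of $\mathcal K$ for every $x$ in a dense $G_\delta$ subset of $\mathbb R^{\mathcal N}$.*

The proof is in Appendix A.1.

**Example 3.1.** For $S=\{i\}$, the rank condition says that the component of $i$ is infinite or contains a continuous node. Thus binary instruments suffice on every infinite connected network, for all $\lambda>0$ and all but countably many $\lambda<0$.

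**Example 3.2.** Let $S=N_i$ consist of $i$ and its neighbors. If $i$ is discrete, $U=\{i\}$ violates (3.3). So the unrestricted MER of CS requires a continuous instrument at $i$. On a tree without leaves, this one continuous instrument suffices, and all others may be binary.

**Remark 3.1.** The genericity in part (iii) is topological, and its proof uses extreme covariates at distant nodes. It is not an almost-sure statement. Part (ii)(a), and part (ii)(b) with $\lambda>0$, hold for every covariate profile.

### 3.3 When Discrete Instruments Fill Open Sets

Theorem 3.1 allows $\mathcal K$ to have empty interior. The next result excludes this on networks with many disjoint rays, that is, one-way infinite paths.

**Theorem 3.2 (Support of the Scores).** *Let Assumptions 2.1 and 3.1 hold, with uniformly bounded degrees and indices and with $\inf_j\operatorname{diam}\mathcal Z_j>0$. Suppose $\lambda>0$, or $\lambda\neq0$ and the network is bipartite. If every discrete node of $S$ has a branch containing infinitely many disjoint rays, then $\mathcal K$ is the closure of its interior. Every continuous MER is then identified on $\mathcal K$.*

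The proof is in Appendix A.2. The ray condition holds for $S=\{i\}$ on $\mathbb Z^d$ with $d\ge2$. On regular trees of degree at least three, it holds for $S=\{i\}$, and also in Example 3.2 when $i$ is continuous.

## 4 Estimation

We now observe one realization of a network with $n$ nodes. Let $I$ be a set of $N$ nodes that share an MER $m=m_t$, such as the nodes in a covariate cell. Each $i\in I$ has an ordered set $S_i\subseteq N_i$ of size $k$. Fix $e\in\{0,1\}^k$ such that

$$J_i=\mathbb 1\{T_i=t,\ \mathbf D_{S_i}=e\}$$

is not identically zero for any $i\in I$.

In the first stage, let $\hat\theta$ minimize $\sum_j\{D_j-P_j(\theta)\}^2$ over $\theta=(\beta_D,\lambda)\in\Theta$, and put $\hat P=P(\hat\theta)$.

In the second stage, fix a smoothness level $s>0$. Let $\ell$ be the largest integer strictly below $s+k$, and let $h=1/\lceil N^{1/(2s+3k)}\rceil$. Partition the unit cube into cells $Q$ of side $h$ and center $p_Q$. Define

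$$w(u)=\min\{1,(2-|u|_\infty)_+\},\qquad \hat u_i=(\hat P_{S_i}-p_Q)/h,\qquad \pi(p)=\operatorname{vol}O_e(p).$$

Let $\hat q_Q$ be the minimum-norm minimizer, over polynomials of degree at most $\ell$, of

$$\sum_{i\in I}J_i\,w(\hat u_i)\big\{\pi(\hat P_{S_i})Y_i-q(\hat u_i)\big\}^2.$$

For $p\in Q$, the estimate $\hat m(p)$ is $(-1)^{k-|e|}h^{-k}(\partial_S\hat q_Q)((p-p_Q)/h)$, truncated to $[-L,L]$, with $L$ as in Assumption 5.2.

## 5 Econometric Theory

### 5.1 Network Properties

**Assumption 5.1 (Design).** For a fixed $\kappa\in(0,1)$:

(i) The degrees, the norms $\|Z_j\|$, the sizes $|N_i|$, and the number of sets $N_i$ containing any given node are at most $1/\kappa$. The true $\theta$ lies in a fixed compact set $\Theta\subset\mathbb R^{\dim Z}\times(-4,4)$.

(ii) The $Z_j$ are independent, and $\Pr(|a_j-y|\ge\kappa)\ge\kappa$ for all $j$ and $y$.

(iii) With $\phi_j=(Z_j',(WP)_j)'$, the smallest eigenvalue of $n^{-1}\sum_jE[\phi_j\phi_j']$ is at least $\kappa$.

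(iv) For each $i\in I$ and $b\in S_i$, one of the following holds.

- (a) The index $a_b$ is supported on an interval, where its density lies in $[\kappa,1/\kappa]$.
- (b) Relative to $S_i$, node $b$ has a branch with at least $\kappa N^{1/3}$ nodes. Moreover $\lambda\ge\kappa$, or $|\lambda|\ge\kappa$ and the network is bipartite.

Part (iii) is the first-stage rank assumption of CS, averaged over nodes. Parts (ii) and (iv)(b) allow binary instruments. The scores then have no density, so the usual justification of local polynomials is unavailable. The following proposition replaces it. Write $u_i=(P_{S_i}-p_Q)/h$.

**Proposition 5.1 (Local Spread).** *Under Assumption 5.1, there is $c>0$ such that, for all large $N$, all $i\in I$, all cells $Q$, and all polynomials $q$ of degree at most $\ell$ with unit coefficient vector,*

$$\Pr\big(|u_i|_\infty\le1,\ |q(u_i)|\ge c\big)\ge c\Pr(P_{S_i}\in Q).$$

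The proof is in Appendix A.2.

### 5.2 Asymptotic Properties

**Assumption 5.2 (Outcomes).** For $i\in I$, $E[Y_i(t)\mid\mathbf V]=m(\mathbf V_{S_i})$ with $m$ continuous. The function $G=G_{t,e}$ has Hölder norm of order $s+k$ at most $L$ on $[0,1]^k$. The covariance matrix of $(J_iY_i)_{i\in I}$ given $(\mathbf D,\mathbf Z)$ has operator norm at most $L$.

For $k=1$, the smoothness condition says that $m$ is Hölder of order $s$. We measure error under $\mu$, the average over $i\in I$ of the laws of $P_{S_i}$. This is the distribution of the types that are indifferent to treatment in equilibrium.

**Theorem 5.1 (Rate of Convergence).** *Under Assumptions 2.1, 5.1, and 5.2,*

$$E\int|\hat m-m|\,d\mu\le CN^{-s/(2s+3k)},$$

*where $C$ depends only on $(\kappa,\Theta,s,k,L)$.*

**Theorem 5.2 (Lower Bound).** *Fix any design satisfying Assumptions 2.1 and 5.1, with case (iv)(a) throughout. If $L$ exceeds a constant depending on $(\kappa,s,k)$, then*

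$$\inf_{\tilde m}\ \sup\ E\int|\tilde m-m|\,d\mu\ge cN^{-s/(2s+3k)}.$$

*The supremum is over outcome laws satisfying Assumption 5.2. The constant $c>0$ depends only on $(\kappa,\Theta,s,k)$, and the estimator may know $\theta$.*

Both proofs are in Appendix A.3. Take $S_i=\{i\}$, $N\asymp n$, and a fixed $\lambda>0$. In a connected network, node $i$ has a branch with at least $(n-1)/n_i$ nodes. Hence (iv)(b) holds on every connected network of bounded degree, and binary instruments give the rate $n^{-s/(2s+3)}$.

## 6 Conclusion

Strategic treatment choice can substitute for continuous instruments, in identification and in the rate of estimation. The results concern the support of the scores and provide no extrapolation beyond it. For $k\ge2$ on networks with cycles, sufficiency of the rank condition is proved only generically unless every node of $S$ is a lever. We have not obtained confidence bands, lower bounds for discrete designs, or discrete-instrument rates under strategic substitution on non-bipartite networks.

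## Appendix A Proofs and Auxiliary Results

Constants $c,C>0$ may change between occurrences. Write $\mathcal A_j=x_j+\mathcal Z_j$ and $\mathcal A=\prod_j\mathcal A_j$, and let $\mathbf 1_b$ be the unit vector at $b$. Define

$$f_j=P_j(1-P_j),\qquad M=\lambda\operatorname{diag}(f)W,\qquad H=\sum_{r\ge0}M^r,\qquad \bar H=\sum_{r\ge0}\rho^rW^r.$$

Thus $H_{bj}$ is the total $M$-weight of walks from $b$ to $j$. We have $|H|\le\bar H$ entrywise, and the rows of $\bar H$ sum to $1/(1-\rho)$.

### A.1 Proofs for the Identification Results

**Lemma A.1.**

*(i) $|P_b(a)-P_b(a')|\le\sum_j\bar H_{bj}\min\{1,|a_j-a_j'|\}$. In particular, $P_b$ is continuous in the product topology.*

*(ii) $P$ is real analytic in $\lambda$ and in bounded perturbations of $a$, with $\partial P_b/\partial a_j=H_{bj}f_j$.*

*(iii) For every finite set $B$, the matrix $H_{BB}$ is invertible and $\|H_{BB}^{-1}\|_\infty\le2$.*

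*(iv) Let $\mathcal B$ be a branch of $b$. If $a$ and $a'$ agree outside $\mathcal B\cup\{b\}$ and $P_b(a)=P_b(a')$, then $P_S(a)=P_S(a')$.*

*(v) On a bipartite network, reflections and translations of coordinates turn the system with $\lambda<0$ into the system with $|\lambda|$.*

*Proof.* For (i), iterate $|P(a)-P(a')|\le\min\{1,|a-a'|\}+\rho W|P(a)-P(a')|$.

For (ii), $F$ is bounded and analytic on a complex strip, so the analytic implicit function theorem applies in $\ell^\infty$.

For (iii), let $y=H_{\cdot B}\gamma$. Since $y=My$ outside $B$, we have $\|y\|_\infty=\|y_B\|_\infty$. Then $\gamma=((I-M)y)_B$ gives $\|\gamma\|_\infty\le2\|H_{BB}\gamma\|_\infty$.

For (iv), the equations outside $\mathcal B\cup\{b\}$ form a contraction whose only external input is $P_b$.

For (v), replace $(P_j,a_j)$ by $(1-P_j,-a_j)$ on one side of the bipartition and by $(P_j,a_j+\lambda)$ on the other. ∎

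By (i), $P_S(\mathcal A)$ is a dense subset of $\mathcal K$.

**Proof of Theorem 3.1(i).** Let $U$ violate (3.3), with rank $r$. The equations for $U$ involve outside scores only through $P_{S\setminus U}$ and $r$ linear combinations of the others. For each of the finitely many values of $a_U$, the vector $P_S$ is therefore an analytic function of $r+|S\setminus U|<k$ bounded variables.

By Proposition A.1, $\mathcal K$ is covered by finitely many embedded submanifolds of dimension below $k$. Each is a countable union of compact sets. Baire's theorem shows that the points near which $\mathcal K$ lies in a single submanifold form a relatively open dense subset of $\mathcal K$.

Take such a point $p^*$. There is a smooth $g$ that vanishes on $\mathcal K$ near $p^*$ and, after relabeling, has $\partial_1g(p^*)\ne0$. Let $\chi$ be a smooth cutoff with small support that equals one near $p^*$. Set

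$$\Psi(p)=\chi(p)g(p)\prod_{l=2}^k(p_l-p_l^*),\qquad\varphi=\partial_S\Psi.$$

Then $\varphi(p^*)=\partial_1g(p^*)\neq0$, while $\int_{O_e(p)}\varphi=\pm\Psi(p)=0$ for all $e$ and all $p\in\mathcal K$.

Set every potential outcome other than $Y_i(t)$ to zero. Given $\mathbf V$, let $Y_i(t)$ be Bernoulli with mean $1/2+\varepsilon\varphi(\mathbf V_S)$. For every small $\varepsilon$, its law given $(\mathbf D,\mathbf Z)$ is Bernoulli$(1/2)$. The observed law thus does not depend on $\varepsilon$, but $m_t(p^*)$ does. ∎

**Proof of Theorem 3.1(ii) and (iii).** Call $\mathcal K$ *$r$-thick* if every $C^r$ function that vanishes on $\mathcal K$ has zero gradient on $\mathcal K$. Apply this property $k$ times to the difference of two candidates for $G_{t,e}$ and to its derivatives. By (3.1) and (3.2), $r$-thickness identifies $(k+r-1)$-regular MERs. We prove 1-thickness for (ii) and 2-thickness for (iii).

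Let $g\in C^1$ vanish on $\mathcal K$. For $a\in\mathcal A$, let $\gamma=\nabla g(P_S(a))$, extended by zero outside $S$, and let $u'=\gamma'H(a)$. Then

$$u_l-\sum_ju_jM_{jl}=\gamma_l\qquad(l\in\mathcal N).\tag{A.1}$$

By continuity, it suffices to show $\gamma=0$ for a dense set of $a$.

*Step 1: levers.* Fix a countable dense set $\mathcal A_0\subseteq\mathcal A$. For each $a\in\mathcal A_0$ and each $j$, fix $a^j\in\mathcal A$ differing from $a$ exactly at $j$. For $b,j$ in the same component, consider

$$\lambda\mapsto P_b(a^j)-P_b(a),\qquad\lambda\mapsto H_{bj}(a).$$

These functions are analytic on $(-4,4)$. They do not vanish for $\lambda>0$, because then $H_{bj}>0$ everywhere. Let $\Lambda$ be the countable union of their negative zeros. It is empty in the bipartite case by Lemma A.1(v).

Let $\lambda\notin\Lambda$, $a\in\mathcal A_0$, and let $b$ be a lever. We claim that $P_S(a+\delta\mathbf 1_b)\in\mathcal K$ along a sequence of nonzero $\delta\to0$. This is immediate if $b$ is continuous. Otherwise, let $j$ run through an infinite branch of $b$. Then $P_b(a^j)\to P_b(a)$ without equality. Since $H_{bb}f_b\ne0$, for all but finitely many such $j$ there are nonzero $\delta_j\to0$ with $P_b(a+\delta_j\mathbf 1_b)=P_b(a^j)$. Lemma A.1(iv) gives $P_S(a+\delta_j\mathbf 1_b)=P_S(a^j)\in\mathcal K$.

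Differentiating $g$ along this sequence yields

$$u_b=0\quad\text{for every lever }b.\tag{A.2}$$

For continuous $b$, this holds for all $a\in\mathcal A$ and all $\lambda$.

*Step 2: case (b).* If all nodes of $S$ are levers, (A.2) and Lemma A.1(iii) give $\gamma=0$. If $S=\{j\}$, the rank condition implies that the component of $j$ is infinite or contains a continuous node. It thus contains a lever $b$, namely $j$ itself in the infinite case. Then $0=u_b=\gamma_jH_{jb}$ gives $\gamma=0$.

*Step 3: case (a).* Forests are bipartite, so (A.2) applies. Let $\bar S$ be the finite union of $S$ and the paths between its nodes. Each component $\mathcal B$ of the complement of $\bar S$ is joined to $\bar S$ by at most one edge. If there is no such edge, $u=0$ on $\mathcal B$. If the edge ends at $b\in\bar S$, splitting walks at their last visit to $b$ shows that $u$ on $\mathcal B$ is a multiple of $u_b$. When $\mathcal B$ is infinite, $b$ is a lever and $u_b=0$. Hence $U=\{j:u_j\ne0\}$ is finite, and by (A.2) its nodes are discrete.

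Suppose $U$ has $q\ge1$ components. Each meets $S$, since otherwise (A.1) would give $\|u\|_1\le\rho\|u\|_1$ on that component. So $|U\cap S|\ge q$.

Let $q'$ be the number of nodes outside $U\cup S$ adjacent to $U$. By (A.1), each has at least two neighbors in $U$. Contracting the components of $U$ gives a forest with $q+q'$ vertices and at least $2q'$ edges, so $q'\le q-1$. The rank in (3.3) is then at most $q'<|U\cap S|$, a contradiction. Thus $u=0$ and $\gamma=0$.

*Step 4: generic rank and case (c).* Fix a finite set $R\supseteq S$, and let $U$ be its discrete nodes. For $j\in U$, let $E_j$ be spanned by the row $A[j,\mathcal N\setminus S]$ and, if $j\notin S$, by $\mathbf 1_j$. For every $U'\subseteq U$,

$$\dim\sum_{j\in U'}E_j=|U'\setminus S|+\operatorname{rank}A[U',\mathcal N\setminus(U'\cup S)]\ge|U'|.$$

Proposition A.2 gives independent representatives of the $E_j$. Perturb them so that their coefficients on the rows of $A$ are nonzero, and rescale. It follows that some $|U|\times|U|$ minor of

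$$\mathsf L(\tau)=(\operatorname{diag}(\tau)-A)[U,\mathcal N\setminus S]$$

is a nonzero polynomial in $\tau\in\mathbb R^U$.

Consider the truncated system with $P_j=f_j=0$ outside $R$. Its map $a_R\mapsto P_R$ is an analytic bijection onto $(0,1)^R$. With $\tau_j=n_j/(\lambda f_j)$, the minor is therefore a nonzero analytic function of $a_R$. So $\mathsf L(\tau)$ has full row rank for almost every $a_R$.

For such $a_R$, the columns $H_{Sb}$ with $b\notin U$ span $\mathbb R^k$. Indeed, if $\gamma$ is supported on $S$ and orthogonal to them, then $u'=\gamma'H$ is supported on $U$. Equation (A.1) outside $S$ reads $y'\mathsf L(\tau)=0$ with $y_j=u_jf_j/n_j$. Hence $u=0$ and $\gamma=0$.

For a finite network, take $R=\mathcal N$. For almost every $x$, the spanning property holds at $x+z$ for all $z$ in a countable dense subset of $\prod_j\mathcal Z_j$. The nodes outside $U$ are continuous, so (A.2) proves case (c).

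*Step 5: part (iii).* For $z\in\prod_j\mathcal Z_j$ and $r\in\mathbb N$, let $\mathcal O_{z,r}$ be the set of $x$ for which some $z^1,\dots,z^k\in\prod_j\mathcal Z_j$ make

$$\Omega=\big[P_S(x+z^l)-P_S(x+z)\big]_{l=1}^k$$

invertible with $\|\Omega\|^2\|\Omega^{-1}\|<1/r$. This set is open by Lemma A.1(i).

To prove density, fix a finite $R\supseteq S$ and take any $x_R$ for which $a_R=x_R+z_R$ has the spanning property of Step 4. Choose a set $B$ of $k$ nodes outside $U$ such that $H_{SB}$ is invertible in the truncated system. Outside $R$, put $\xi_j=e^{a_j}$, so that

$$P_j=\frac{\xi_je^{\lambda(WP)_j}}{1+\xi_je^{\lambda(WP)_j}}.$$

By the implicit function theorem, $P$ is smooth in $(a_R,\xi)\in\mathbb R^R\times\ell^\infty$ near $\xi=0$. At $\xi=0$ it solves the truncated system, and $\partial P_S/\partial\xi_b=H_{Sb}e^{\lambda(WP)_b}$.

Choose $x$ outside $R$ so that every $\xi_j$ equals $\varepsilon$. For $b\in B\setminus R$, replace $z_b$ by another point of $\mathcal Z_b$, which multiplies $\xi_b$ by a constant other than one. Each $b\in B\cap R$ is continuous, and we shift $z_b$ by $\pm\varepsilon$ within $\mathcal Z_b$. These $k$ separate changes give

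$$\Omega=\varepsilon H_{SB}\Gamma+O(\varepsilon^2)$$

for an invertible diagonal matrix $\Gamma$. Hence $x\in\mathcal O_{z,r}$ for small $\varepsilon$, proving density.

Intersect the sets $\mathcal O_{z,r}$ over $r$ and a countable dense set of $z$. The result is a dense $G_\delta$. For $x$ in it and $g\in C^2$ vanishing on $\mathcal K$, we have $\|\Omega\|<1/r$, and Taylor's theorem gives $\|\Omega'\nabla g\|\le C\|\Omega\|^2$ at $P_S(x+z)$. Thus $\|\nabla g\|\le C/r$ there for all large $r$. ∎

### A.2 Proofs for the Network Properties

Here degrees and indices are bounded, so $f_j\ge c$. We also allow shifts of the indices by at most one. Let $d(\cdot,\cdot)$ denote path distance. Since $\sum_ln_l(W^r)_{lj}=n_j$,

$$\sum_{l:\,d(l,j)\ge r}\bar H_{lj}\le C\rho^r.\tag{A.3}$$

Moreover, $\partial H=H\operatorname{diag}(\partial\log f)MH$ gives

$$\Big|\frac{\partial H_{bj}}{\partial a_{j'}}\Big|\le C\sum_l|H_{bl}|\,|H_{lj'}|\,|(MH)_{lj}|\le C.\tag{A.4}$$

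**Lemma A.2.** *Let $\lambda>0$, and consider nodes in one component.*

*(i) If $j$ and $l$ are adjacent, then $H_{bj}\ge c_0H_{bl}$.*

*(ii) $|\partial H_{bj}/\partial a_{j'}|\le C\min\{H_{bj},\,H_{bj'},\,(H_{bj}+H_{bj'})\rho^{d(j,j')/2}\}$. Hence changing one index changes each entry of $H$ by at most a constant factor $C_0$.*

*(iii) If $\mathcal J$ is a finite set on which the values $H_{bj}$ differ by a factor of at most $K$, then $\sum_{j\in\mathcal J}H_{bj}H_{jo}\le CKH_{bo}$ for every node $o$.*

*Proof.* Part (i) follows from $H_{bj}\ge H_{bl}M_{lj}$.

Splitting walks at their first visit to $l$ gives $H_{bl}H_{lj}\le H_{ll}H_{bj}\le CH_{bj}$. Since $MH\le H$, the $l$th term in (A.4) is at most $C\min\{H_{bj}H_{lj'},H_{bj'}H_{lj}\}$. Every $l$ is at distance at least $d(j,j')/2$ from $j$ or from $j'$. Summing with (A.3) proves (ii).

For (iii), let $\zeta_l$ be the weight of walks from $l\in\mathcal J$ to $o$ that do not return to $\mathcal J$. Splitting at the last visit to $\mathcal J$ gives

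$$\sum_{j\in\mathcal J}H_{bj}H_{jo}=\sum_{l\in\mathcal J}\zeta_l\sum_{j\in\mathcal J}H_{bj}H_{jl}\le CK\sum_{l\in\mathcal J}H_{bl}\zeta_l\le CKH_{bo}.\qquad∎$$

**Proof of Theorem 3.2.** By Lemma A.1(v), assume $\lambda>0$. Fix a finite set $R\supseteq S$. To *raise* $j$ means to move $a_j$ from $\min\mathcal A_j$ to $\max\mathcal A_j$.

*Step 1.* Fix a discrete $b\in S$ and its branch $\mathcal B$. Suppose $a_j=\min\mathcal A_j$ on $\mathcal B\setminus R$. We show that raising nodes of $\mathcal B\setminus R$ can increase $P_b$ by any amount in $(0,\varepsilon^*)$, where $\varepsilon^*>0$ does not depend on the other indices.

By Lemma A.2(ii), raising $j$ increases $P_b$ by between $c_1H_{bj}$ and $C_1H_{bj}$. Let $\varepsilon_q$ be the increase still required before step $q$. Call $j$ eligible at that step if its current influence satisfies

$$c_0\varepsilon_q/(2C_1)\le H_{bj}\le\varepsilon_q/(2C_1).$$

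Raising an eligible node gives $\varepsilon_q/2\le\varepsilon_{q+1}\le\vartheta\varepsilon_q$ for a constant $\vartheta<1$.

Let $\tau$ and $r$ be integers chosen below, and let $\Delta$ bound the degrees. Fix more than $\tau(\Delta+1)^r$ disjoint rays in $\mathcal B\setminus R$. By Lemma A.2(i), $H_{bj}$ is bounded below at their initial nodes, and it tends to zero along each ray. For small $\varepsilon^*$, the same lemma shows that every ray contains an eligible node at every step. We can thus choose an eligible $j_q$ at distance greater than $r$ from the last $\tau$ chosen nodes.

We check by induction that $j_q$ has not already been raised. Consider $j=j_{q'}$ with $q'<q-\tau$. Just after step $q'$, we have $H_{bj}\ge c_2\varepsilon_{q'}$. During the next $\tau$ steps, $H_{bj}\le CC_0^\tau\varepsilon_{q'}$. By the third bound in Lemma A.2(ii), those steps change $H_{bj}$ by at most $C\tau C_0^\tau\rho^{r/2}\varepsilon_{q'}$. By the second bound, later steps change it by at most

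$$C\sum_{q''>q'+\tau}\varepsilon_{q''}\le C\vartheta^\tau\varepsilon_{q'}.$$

Choose $\tau$ and then $r$ so that each change is at most $c_2\varepsilon_{q'}/4$ and $\vartheta^\tau<c_2C_1$. At step $q$ we then have $H_{bj}\ge c_2\varepsilon_{q'}/2>\varepsilon_q/(2C_1)$, so $j$ is not eligible.

The construction continues indefinitely, and $\varepsilon_q\to0$. By Lemma A.1(i), the limiting index vector gives exactly the required increase.

*Step 2.* Take $a\in\mathcal A$ with $a_j=\min\mathcal A_j$ outside $R$ and $a_b<\max\mathcal A_b$ at continuous nodes of $S$. As $R$ varies, these points are dense in $\mathcal A$.

Branches of distinct $b,b'\in S$ are disjoint. Otherwise the branch of $b$, being connected and avoiding $b'$, would lie in that of $b'$, which would then contain $b$.

Shift $a_S$ by $\delta\in(0,\delta_0)^S$, with $\delta_0$ small. For each discrete $b\in S$ in turn, remove its shift and restore $P_b$ by Step 1. This preserves $P_S$ by Lemma A.1(iv), and the final index vector lies in $\mathcal A$. Hence $P_S(a+\delta)\in\mathcal K$ for all such $\delta$. By Lemma A.1(iii), these points form an open set, whose closure contains $P_S(a)$. Lemma 3.1 completes the proof. ∎

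For the rest of the appendix, impose Assumption 5.1. Fix $i\in I$ and write $S=S_i$. Call $a'$ a *$(b,\eta)$-move* of $a$ if

$$P_S(a')=P_S(a+\delta\mathbf 1_b)\quad\text{for some }\delta\text{ with }c_*\eta\le|\delta|\le C_*\eta.$$

**Lemma A.3.** *There are constants $c_*,C_*,c,C,\eta_0>0$ with the following property. Let $b\in S$ and $CN^{-1/3}\le\eta\le\eta_0$. If $E,E'$ are measurable sets of index vectors and $E'$ contains every $(b,\eta)$-move of every point of $E$, then $\Pr(E')\ge c\Pr(E)$.*

*Proof.* In case (iv)(a), split $E$ according to the half of its interval in which $a_b$ lies. Shift $a_b$ by $\eta$ toward the midpoint. Each part is mapped into $E'$ and retains at least a fraction $\kappa^2$ of its probability.

In case (iv)(b), assume $\lambda>0$ by Lemma A.1(v). The rows of $\bar H$ have bounded sums, so the branch $\mathcal B$ contains a nonrandom node $o$ with $\bar H_{bo}\le\eta$. Put

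$$\omega_j(a)=H_{bj}H_{jo}/H_{bo},\qquad\mathcal J(a)=\{j\in\mathcal B:c_0\eta\le H_{bj}\le\eta\}.$$

After its last visit to $b$, a walk from $b$ to $o$ stays in $\mathcal B$. Since $H_{bb}\ge1>\eta\ge H_{bo}$, Lemma A.2(i) forces it to visit $\mathcal J(a)$. The product $H_{bj}H_{jo}$ counts each walk once per visit to $j$, so

$$\sum_{j\in\mathcal J(a)}\omega_j(a)\ge1.$$

Let $a^j$ be $a$ with its $j$th coordinate redrawn independently. Suppose $j\in\mathcal J(a)$ and $|a^j_j-a_j|\ge\kappa$. By Lemma A.2(ii), $|P_b(a^j)-P_b(a)|\asymp\eta$. Since $\partial P_b/\partial a_b\asymp1$, Lemma A.1(iv) shows that $a^j$ is a $(b,\eta)$-move of $a$. Also $\omega_j(a)\le C_0^3\omega_j(a^j)$, and $j\in\mathcal J'(a^j)$, where $\mathcal J'$ uses the wider window $[c_0\eta/C_0,C_0\eta]$. Therefore

$$\begin{aligned}\kappa\Pr(E)&\le\sum_jE\big[\mathbb 1\{a\in E,\ j\in\mathcal J(a),\ |a_j^j-a_j|\ge\kappa\}\,\omega_j(a)\big]\\&\le C\sum_jE\big[\mathbb 1\{a^j\in E',\ j\in\mathcal J'(a^j)\}\,\omega_j(a^j)\big]\\&=C\,E\Big[\mathbb 1\{a\in E'\}\sum_{j\in\mathcal J'(a)}\omega_j(a)\Big]\le C\Pr(E').\end{aligned}$$

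The equality holds because $a^j$ has the law of $a$. The last step is Lemma A.2(iii). ∎

**Proof of Proposition 5.1.** We choose constants $\gamma_\ell\ge\dots\ge\gamma_0>0$ and define

$$E_r=\Big\{a:\ |u_i|_\infty\le1-\frac r{2\ell},\ \ \max_{|\alpha|\le r}|\partial^\alpha q(u_i)|\ge\gamma_r\Big\}.$$

By equivalence of norms on polynomials, $E_\ell$ contains $\{P_S\in Q\}$ when $\gamma_\ell$ is small. It suffices to show $\Pr(E_r)\le C\Pr(E_{r-1})$.

Let $a\in E_r\setminus E_{r-1}$. For some $\alpha$ with $|\alpha|=r-1$, we have $|\partial^\alpha q(u_i)|<\gamma_{r-1}$ and $\|\nabla\partial^\alpha q(u_i)\|\ge\gamma_r$. By Lemma A.1(iii), some $b\in S$ satisfies

$$|\nabla\partial^\alpha q(u_i)'H_{Sb}f_b|\ge c\gamma_r.$$

By (A.4) and Taylor's theorem, a $(b,\varepsilon h)$-move changes $u_i$ by at most $C\varepsilon$. It changes $\partial^\alpha q(u_i)$ by at least $c\gamma_r\varepsilon-C\varepsilon^2$.

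Choose $\varepsilon$ and then $\gamma_{r-1}$ so that the first quantity is at most $1/(2\ell)$ and the second is at least $2\gamma_{r-1}$. Every such move lands in $E_{r-1}$. Since $hN^{1/3}\to\infty$, Lemma A.3 applies for large $N$. Split $E_r\setminus E_{r-1}$ according to $b$ and sum the resulting $k$ bounds. ∎

### A.3 Proofs for the Asymptotic Results

**Lemma A.4.** *With probability at least $1-C/n$, $\|\hat P-P\|_\infty\le C\sqrt{\log n/n}$.*

*Proof.* By contraction, $\theta\mapsto P(\theta)$ is Lipschitz in the sup norm. Condition on $\mathbf Z$ and apply Hoeffding's inequality on a $1/n$-net of $\Theta$. With probability at least $1-1/n$,

$$|(\mathbf D-P)'(P(\theta)-P)|\le C\sqrt{\log n}\,\|P(\theta)-P\|_2+C\quad\text{for all }\theta\in\Theta.$$

Least squares gives $\|\hat P-P\|_2^2\le2(\mathbf D-P)'(\hat P-P)$, so $\|\hat P-P\|_2^2\le C\log n$. Next,

$$F^{-1}(\hat P_j)-F^{-1}(P_j)=\phi_j'(\hat\theta-\theta)+\hat\lambda\,(W(\hat P-P))_j,$$

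whence $\sum_j\{\phi_j'(\hat\theta-\theta)\}^2\le C\log n$.

By Lemma A.1(i) and (A.3), changing one $Z_j$ changes $\sum_l\phi_l\phi_l'$ by $O(1)$. Proposition A.3 and Chebyshev's inequality show that the smallest eigenvalue of this matrix exceeds $\kappa n/2$ with probability at least $1-C/n$. Thus $\|\hat\theta-\theta\|^2\le C\log n/n$. ∎

**Proof of Theorem 5.1.** The loss is at most $2L$, so we may take $N$ large. Note that $N^{-1/2}\asymp h^{s+3k/2}$. By Lemma A.4, the event $\mathcal E=\{\|\hat P-P\|_\infty\le h^{s+k}\}$ fails with probability at most $C/N$.

Let $Q^*$ be the closed cube with center $p_Q$ and half-width $3h$. Then

$$\sum_Q\mu(Q^*)\le C,\qquad\sum_Q\sqrt{\mu(Q^*)}\le Ch^{-k/2}.\tag{A.5}$$

Let $\tilde\mu$ be the empirical measure of the $P_{S_i}$, and let $\mathbf r(u)$ be the vector of monomials of degree at most $\ell$.

*Step 1: Gram matrices.* Define

$$\hat\Gamma_Q=N^{-1}\sum_{i\in I}J_iw(\hat u_i)\mathbf r(\hat u_i)\mathbf r(\hat u_i)'.$$

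Let $\tilde\Gamma_Q$ be the same matrix with $u_i$ in place of $\hat u_i$. Since $E[J_i\mid\mathbf Z]\ge c$, Proposition 5.1 shows that the smallest eigenvalue of $E\tilde\Gamma_Q$ is at least $c_3\mu(Q)$.

Given $\mathbf Z$, each $J_i$ is correlated with only a bounded number of the others. So the expected conditional variance of each entry of $\tilde\Gamma_Q$ is at most $C\mu(Q^*)/N$.

For the conditional mean, put $B_{ij}=\sum_{l\in N_i}\bar H_{lj}$, which has bounded row and column sums. By Lemma A.1(i), redrawing $a_j$ changes an entry of $E[\tilde\Gamma_Q\mid\mathbf Z]$ by at most

$$\frac C{Nh}\sum_{i\in I}B_{ij}\big(\mathbb 1\{P_{S_i}(a)\in Q^*\}+\mathbb 1\{P_{S_i}(a^j)\in Q^*\}\big).$$

The Cauchy–Schwarz inequality and Proposition A.3 bound the variance of that entry by $C\mu(Q^*)/(Nh^2)$. Finally, $\|\hat\Gamma_Q-\tilde\Gamma_Q\|\le Ch^s\tilde\mu(Q^*)$ on $\mathcal E$.

Let $\mathcal F_Q$ be the event that $\mathcal E$ holds and $\hat\Gamma_Q$ has an eigenvalue below $c_3\mu(Q)/2$. Markov's inequality and (A.5) give

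$$\sum_Q\mu(Q)\Pr(\mathcal F_Q)\le C\sum_Q\Big\{h^s\mu(Q^*)+h^{-1}\sqrt{\mu(Q^*)/N}\Big\}\le Ch^s.$$

*Step 2: regression error.* Consider a cell with $\mu(Q)>0$, and condition on $(\mathbf D,\mathbf Z)$ in $\mathcal E\setminus\mathcal F_Q$. This fixes $\hat P$. Let $\beta_Q$ be the coefficient vector of the degree-$\ell$ Taylor polynomial of $u\mapsto G(p_Q+hu)$ at zero. For each observation with positive weight,

$$E[\pi(\hat P_{S_i})Y_i\mid\mathbf D,\mathbf Z]=G(P_{S_i})\frac{\pi(\hat P_{S_i})}{\pi(P_{S_i})}=\mathbf r(\hat u_i)'\beta_Q+O(h^{s+k}).$$

Weighted least squares is a projection, so the conditional bias $v$ of the fitted coefficients $\hat\beta_Q$ satisfies $v'\hat\Gamma_Qv\le Ch^{2(s+k)}\tilde\mu(Q^*)$. By Assumption 5.2 and $w^2\le w$, their conditional covariance is at most $L\hat\Gamma_Q^{-1}/N$. Hence

$$E\big[\|\hat\beta_Q-\beta_Q\|\,\mathbb 1_{\mathcal E\setminus\mathcal F_Q}\big]\le Ch^{s+k}\sqrt{\frac{\mu(Q^*)}{\mu(Q)}}+\frac C{\sqrt{N\mu(Q)}}.$$

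By (3.2), $|\hat m-m|\le Ch^{-k}\|\hat\beta_Q-\beta_Q\|+Ch^s$ on $Q$. Multiply by $\mu(Q)$, sum using (A.5), and add the exceptional events. The total is at most $C(h^s+h^{-3k/2}N^{-1/2})\le Ch^s$. ∎

**Proof of Theorem 5.2.** Given the other indices, the map $a_{S_i}\mapsto P_{S_i}$ is injective, because $P_{S_i}$ determines the remaining scores and then $a_{S_i}$. Its Jacobian determinant is bounded away from zero by Lemma A.1(iii). Thus $\mu$ has a density bounded by $C$.

Let $\psi(u)=\prod_l\exp\{-1/(1-4u_l^2)\}$ on $(-1/2,1/2)^k$, and let $\psi=0$ elsewhere. For signs $\sigma=(\sigma_Q)$ and a small constant $\varepsilon$, set

$$m_\sigma(v)=\frac12+\varepsilon h^s\sum_Q\sigma_Q(\partial_S\psi)\Big(\frac{v-p_Q}h\Big).$$

The integral of $m_\sigma-1/2$ over any orthant with corner $p$ is $\pm\varepsilon h^{s+k}\sum_Q\sigma_Q\psi((p-p_Q)/h)$. So $G$ has bounded Hölder norm of order $s+k$.

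The sets $S_i$ may overlap, which we handle by thinning. Give the nodes of $I$ independent uniform priorities. Call $i$ active if its priority is the highest among nodes whose sets meet $S_i$. This has probability $\alpha_i\ge c$. Given the priorities and $\mathbf V$, draw the $Y_i(t)$ independently as Bernoulli variables with means

$$\frac12+\frac{\mathbb 1\{i\text{ is active}\}}{\alpha_i}\Big(m_\sigma(\mathbf V_{S_i})-\frac12\Big).$$

Set all other potential outcomes to zero. The MER is $m_\sigma$. Given $(\mathbf D,\mathbf Z)$, each outcome is correlated with only a bounded number of others, so Assumption 5.2 holds.

Reveal the priorities to the estimator. Active nodes have disjoint sets $S_i$, so the outcomes are independent given the priorities and $(\mathbf D,\mathbf Z)$. Changing $\sigma_Q$ affects only nodes with $P_{S_i}\in Q$. It changes their means, which are near $1/2$, by $O(\varepsilon h^{s+k})$. The Kullback–Leibler divergence is therefore at most

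$$C\varepsilon^2h^{2(s+k)}N\mu(Q)\le C\varepsilon^2\le1/2.$$

Proposition A.4 bounds the maximal risk below by

$$c\,h^s\sum_Q\int_Q\big|(\partial_S\psi)((p-p_Q)/h)\big|\,d\mu(p).$$

The function $\partial_S\psi$ is nonzero almost everywhere on its cube, and $\mu$ has bounded density. The integrand thus exceeds a positive constant on a set of $\mu$-measure at least $1/2$. ∎

### A.4 Auxiliary Propositions

**Proposition A.1** (subanalytic stratification; see Bierstone and Milman, 1988). *The image of a compact $r$-dimensional cube under a map that is real analytic on a neighborhood of it is a finite union of embedded analytic submanifolds of dimension at most $r$.*

**Proposition A.2** (Rado, 1942). *Let $(E_j)_{j\in U}$ be finitely many finite-dimensional subspaces of a vector space. There are linearly independent vectors $v_j\in E_j$ if and only if $\dim\sum_{j\in U'}E_j\ge|U'|$ for all $U'\subseteq U$.*

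**Proposition A.3** (Efron–Stein inequality; Steele, 1986). *Let $a$ have finitely many independent coordinates, and let $a^j$ be $a$ with coordinate $j$ redrawn independently. For square-integrable $g(a)$, $\operatorname{Var}g(a)\le\frac12\sum_jE\{g(a)-g(a^j)\}^2$.*

**Proposition A.4** (Assouad's lemma; see Tsybakov, 2009, Chapter 2). *Let $m_\sigma$ equal $m_Q^{\sigma_Q}$ on each cell $Q$, where $\sigma_Q\in\{+,-\}$. Suppose that changing one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$. Then every estimator has maximal $L^1(\mu)$ risk at least $\frac14\sum_Q\int_Q|m_Q^+-m_Q^-|\,d\mu$.*
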